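# An Actor-Critic Algorithm with Grassmannian Search and an Optimal Score-Free Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study actor-critic control of a finite discounted Markov decision process in which the critic learns its features on the Grassmannian and the actor uses the policy only to draw actions. Prabuchandran, Bhatnagar and Borkar proposed such a scheme and outlined a proof that it converges to the Karush-Kuhn-Tucker (KKT) set, with no rate. We give a modified scheme that converges almost surely for every continuously differentiable policy. If the policy has Hölder smoothness $s>1$, the KKT residual after $n$ samples is $\tilde O(n^{-(s-1)/(3s)})$. The scheme needs only an upper bound on $s$. We then show that this is the best exponent valid in all dimensions. For every $\eta>0$ there is a fixed parameter dimension in which no algorithm with this access to the policy improves the exponent by $\eta$. For analytic policies, including Gibbs policies, the scheme attains almost sure exponents arbitrarily close to $1/2$.**

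***Index Terms*—Actor-critic, feature adaptation, Grassmann manifold, perturbation methods, sample complexity, lower bounds.**

## I. Introduction

A Markov decision process (MDP) models a controller whose actions affect both its present cost and its future state. Actor-critic methods learn to control such a process from samples. The critic estimates the value of a parameterized policy, and the actor uses the estimate to change the parameter.

A critic with fixed features has an error that sampling cannot remove. In [3], the features are therefore learned by gradient search on a Grassmann manifold. In [1], this critic is combined with an actor based on simultaneous perturbation stochastic approximation (SPSA) [4]; see also the journal version [2]. The main theorem of [1] states that the actor converges almost surely to the KKT set of the weighted discounted cost.

The scheme of [1] is *score-free*: it draws actions from the policy but never evaluates or differentiates the action probabilities. We ask how fast a score-free scheme can converge. Finite-time actor-critic results such as [5]–[7] do not answer this, since they use the score function or a tabular policy.

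The closest results concern optimization from function values with independent noise. For strongly convex objectives of smoothness $s$, the optimal rate is $n^{-(s-1)/(2s)}$ [8]. For nonconvex objectives with $s\ge2$, the best explicit bound that we know on the gradient norm is $n^{-(s-1)/(4s-2)}$ [9]. The lower bounds of [14], [15] need a dimension that grows polynomially with the inverse accuracy. They therefore do not determine the exponent for perturbation methods, whose constants depend on the dimension. The fixed-dimensional results of [16]–[18] concern noiseless oracles.

We prove two results.

- **Upper bound (Theorem 1).** A Grassmannian actor-critic converges to the KKT set under the differentiability assumption of [1]. Under smoothness $s$, it reaches residual $\varepsilon$ in $\tilde O(\varepsilon^{-3s/(s-1)})$ samples. For $s=3$, the usual SPSA assumption, this is $\varepsilon^{-9/2}$, compared with $\varepsilon^{-5}$ from [9].
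- **Lower bound (Theorem 2).** In a fixed dimension $L$, every score-free algorithm needs $\varepsilon^{-3s/(s-1)+O(L^{-1/2})}$ samples in the worst case.

Our algorithm differs from that of [1]. Its epochs lengthen, its feature step is normalized, and its actor fits a local polynomial instead of forming a two-point difference. The actor combines known tools: high-order models with inexact evaluations [10], [11], interpolation [12], and Lepski's selection rule [13].

The main new construction is the lower bound. It takes from [16] the idea of a hidden path against a background slope, and from [14] that of revealing information in a fixed order. We add a recursion that reuses coordinates, so that the dimension stays fixed as $\varepsilon\to0$.

Section II sets out the problem. Sections III and IV treat the feature step and the local models. Section V gives the algorithm, Section VI its analysis, and Section VII the lower bound. Section VIII lists what remains open.

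## II. The Framework and Preliminaries

The MDP has states $1,\dots,N$, finitely many actions, costs $k(i,a)$ and discount factor $\gamma\in(0,1)$. A parameter $\theta\in\mathbb R^L$ defines a randomized policy $\pi_\theta$, with transition matrix $P^\theta$ and expected cost vector $k^\theta$. Given weights $\beta$, we minimize
$$\rho(\theta)=\beta^TV^\theta,\qquad V^\theta=(I-\gamma P^\theta)^{-1}k^\theta,$$
over a set $C\subset\mathbb R^L$.

*Assumption 1:* $P^\theta$ is irreducible for every $\theta$.

*Assumption 2:* Each $\pi_\theta(i,a)$ is continuously differentiable in $\theta$.

*Assumption 3:* $C$ is nonempty and compact. It is either convex, or defined by finitely many $C^1$ inequalities that satisfy the Mangasarian-Fromovitz condition.

Let $N_C(\theta)$ be the normal cone, and let $\Gamma(x)$ be a measurably chosen nearest point of $C$ to $x$. We use two standard consequences of Assumption 3: $x-\Gamma(x)\in N_C(\Gamma(x))$, and $N_C$ has a closed graph. Define
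$$R(\theta,g)=\operatorname{dist}(-g,N_C(\theta)),\qquad R(\theta)=R(\theta,\nabla\rho(\theta)).$$
The *residual* $R(\theta)$ is the length of the projected gradient field, and $\mathcal K=\{\theta\in C:R(\theta)=0\}$ is the KKT set. The function $R(\theta,g)$ is 1-Lipschitz in $g$, and $R(\theta)$ is lower semicontinuous.

Fix a closed ball $C'$ containing every point within distance 2 of $C$. By irreducibility and compactness, there is $\lambda>0$ such that
$$\sum_{t=0}^{N-1}(P^\theta)^t(i,i')\ge\lambda\qquad\text{for all }i,i'\text{ and all }\theta\in C'.\tag{1}$$

For $s>1$, put $\bar s=\lceil s\rceil-1$. The norm $\|u\|_s$ is the largest supremum norm of a derivative of $u$ of order at most $\bar s$, plus the largest $(s-\bar s)$-Hölder constant of a derivative of order $\bar s$. The policy has *smoothness $s$* if its probabilities have finite norm on $C'$. Then so does $\rho$, since it is a smooth function of these probabilities.

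A *draw* is one action sampled from a policy, together with the resulting cost and transition. A *score-free algorithm* chooses the parameter of each draw from its earlier observations and its own randomness. It has no other access to the map $\theta\mapsto\pi_\theta$.

The letter $B$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on the MDP, $\beta$, $C$, $L$, $\lambda$ and the fixed parameters of the algorithm, and on $s$ and the norm of the policy when smoothness is assumed. The notation $\tilde O$ hides logarithmic factors.

## III. A Gradient Step on the Grassmannian of Features

The critic holds an $N\times K$ matrix $\Phi$ with orthonormal columns, where $1\le K\le N$, and weights $r\in\mathbb R^K$. Its value estimate is $v=\Phi r$.

At state $X$ it draws an action $Z$ and a successor $X'$. As in [1] and in the residual gradient method [19], it also draws a second, conditionally independent successor $\tilde X$. With $e_i$ denoting coordinate vectors, set
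$$y=\big(k(X,Z)+\gamma v(X')-v(X)\big)(e_X-\gamma e_{\tilde X}).$$
The sampled descent directions for the mean square Bellman error are $\Phi^Ty$ in the weights and $(I-\Phi\Phi^T)yr^T$ on the Grassmannian [1], [3]. For a step size $a$, put
$$\tilde r=r+a\Phi^Ty,\qquad w=a(I-\Phi\Phi^T)y.\tag{2}$$
If $\tilde r\ne0$, update
$$\tilde\Phi=\Phi+\frac{w\tilde r^T}{|\tilde r|^2},\qquad \Phi^+=\operatorname{GS}(\tilde\Phi),\qquad r^+=(\Phi^+)^T\tilde\Phi\tilde r,\tag{3}$$
where GS is Gram-Schmidt orthonormalization. If $\tilde r=0$, set $r^+=|w|e_1$, and replace the first column of $\Phi$ by $w/|w|$ when $w\ne0$. Related normalized rank-one steps are used in subspace tracking [20].

**Lemma 1:** $\Phi^+$ has orthonormal columns, and $\Phi^+r^+=\Phi r+ay$.

*Proof:* We have $\Phi^Tw=0$ and $\Phi\tilde r+w=\Phi r+ay$. These identities settle the case $\tilde r=0$. Otherwise $\Phi^T\tilde\Phi=I$, so $\tilde\Phi$ has full column rank. Its range equals that of $\Phi^+$. Hence $\Phi^+r^+=\tilde\Phi\tilde r=\Phi\tilde r+w$. ∎

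## IV. Characterization of Approximate Stationary Points

Fix a degree $p\ge1$. Polynomials of degree at most $p$ admit unique interpolation on the simplex lattice
$$\mathcal D=\{\mu/p:\mu\in\mathbb Z_{\ge0}^L,\ \textstyle\sum_l\mu_l\le p\}.$$
For $x\in C$ and $0<h\le1/2$, the *model* $Q_{x,h}$ is the polynomial that interpolates estimates of $\rho$ at the points $x+h\Delta$, $\Delta\in\mathcal D$. Define
$$\|u\|_{x,h}=\sup_{|z-x|\le2h}\big(|u(z)|+h|\nabla u(z)|\big),\qquad \omega(h)=\sup_{x\in C}\ \inf_{\deg Q\le p}\|\rho-Q\|_{x,h}.$$
The function $\omega$ is nondecreasing. Taylor's theorem gives $\omega(h)=o(h)$ under Assumption 2, and $\omega(h)\le Bh^s$ under smoothness $s\le p+1$.

**Lemma 2:** There is $B_0=B_0(L,p)\ge1$ such that, if every estimate has error at most $\eta$, then
$$\|Q_{x,h}-\rho\|_{x,h}\le B_0(\eta+\omega(h)).$$

*Proof:* Let $\deg Q\le p$. At the interpolation points, $|Q_{x,h}-Q|\le\eta+\|\rho-Q\|_{x,h}$. After rescaling to $x=0$ and $h=1$, equivalence of norms on the space of polynomials bounds $\|Q_{x,h}-Q\|_{x,h}$ by a constant times this quantity. Apply the triangle inequality and take the infimum over $Q$. ∎

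Given $Q=Q_{x,h}$ and a tolerance $\delta>0$, choose $c>0$ so that $c|\nabla Q|\le h/2$ and $c\|\nabla^2Q\|\le1/2$ within distance $2h$ of $x$. Such a $c$ can be computed from the coefficients. The *search* on $Q$ is
$$z_0=x,\qquad z_i=\Gamma\big(z_{i-1}-c\nabla Q(z_{i-1})\big).$$
Write $R_i=R(z_i,\nabla Q(z_i))$. The search stops at the first $i\ge1$ with $R_i\le8\delta/h$ or $|z_i-x|\ge h$. It uses no draws.

**Lemma 3:** The search terminates, stays within distance $2h$ of $x$, and satisfies
$$Q(z_{i-1})-Q(z_i)\ge\tfrac18R_i\,|z_i-z_{i-1}|.\tag{4}$$
Its last point $z$ satisfies $R(z,\nabla Q(z))\le8\delta/h$ or $Q(x)-Q(z)\ge\delta$.

*Proof:* Put $d=z_i-z_{i-1}$ and $g=\nabla Q(z_{i-1})$. The nearest point property gives $|d+cg|\le|cg|$. Thus $|d|\le h$ and $g\cdot d\le-|d|^2/(2c)$. By the Hessian bound, $Q$ decreases by at least $|d|^2/(4c)$.

Since $-g-d/c\in N_C(z_i)$, we also have $R_i\le2|d|/c$. This proves (4). It also shows that the decrease is at least $cR_i^2/16$, which forces termination. If $R_i>8\delta/h$ at every step, the path has length at least $h$, and summing (4) gives a decrease of at least $\delta$. ∎

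## V. The Actor-Critic Control Algorithm

Fix $p\ge1$ and $r_{\max}>0$. The initial state, critic and actor parameter in $C$ are arbitrary. The algorithm runs in stages $j=1,2,\dots$, with
$$\delta_j=2^{-j},\qquad a_j=\delta_j^2/j,\qquad M_j=j^34^j.$$
Let $\mathcal H_j$ be the set of powers of two in $[\delta_j,\delta_j^{1/(p+1)}]$. We call the actor's current parameter the *anchor*. It is carried from one stage to the next.

**(A) [Critic update]** To take a *reading* at $\theta$, run $2j+1$ consecutive epochs under $\pi_\theta$. Each epoch first projects $r$ onto the ball of radius $r_{\max}$. It then makes $M_j$ updates (2)–(3) with step $a_j$, and outputs $\beta^T\Phi r$. The reading is the median of these outputs. The state and the features are never reset.

**(B) [Actor update]** A *round* at anchor $x$ has three steps.

1. For each $h\in\mathcal H_j$, fit $Q_{x,h}$ from readings and run the search with tolerance $\delta_j$. Call its last point $z_h$.
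2. Take readings at $x$ and at every $z_h$.
3. If the lowest reading among the $z_h$ is at least $\delta_j/2$ below the reading at $x$, move the anchor to that point and begin another round. Otherwise go to (C).

If $j2^j$ moves have been made, end the stage and report the anchor.

**(C) [Choice of radius]** For each pair $h'\le h$ in $\mathcal H_j$, fit $Q_{z_h,h'}$ from readings. Call $h$ *admissible* if
$$R\big(z_h,\nabla Q_{z_h,h'}(z_h)\big)\le9\delta_j/h'\qquad\text{for all }h'\in\mathcal H_j,\ h'\le h.\tag{5}$$
Report $z_h$ for the largest admissible $h$, or the anchor if there is none. This ends the stage.

Let $\theta_n$ be the parameter used for the $n$th draw. Let $\hat\theta_n$ be the latest report after $n$ draws, or the initial anchor if there is none yet. Stage $j$ takes at most $Bj^22^j$ readings, all at points of $C'$. It therefore uses at most $Bj^68^j$ draws.

## VI. Convergence Analysis

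We begin with the critic. Let $G_j$ be the event that every reading in stage $j$ has error at most $j^{-1/4}\delta_j$.

**Proposition 1:** $\mathbb P(G_j^c)\le(B/j)^{j/2}$.

*Proof:* It suffices to treat large $j$. Condition on the past at the start of an epoch. Write $a=a_j$, $A=I-\gamma P^\theta$ and $u_t=\Phi_tr_t-V^\theta$. Then $|u_0|\le B$, and Lemma 1 gives $u_{t+1}=u_t+ay_t$.

Let $\mathbb E_t$ denote expectation given the history up to step $t$. The Bellman equation and the conditional independence of the two draws give
$$\mathbb E_t[u_t\cdot y_t]=-\big((Au_t)(X_t)\big)^2,\qquad |y_t|\le B(1+|u_t|).$$
Over the next $N$ steps, $u$ changes by at most $Ba(1+|u_t|)$. Using (1), we obtain
$$\mathbb E_t|u_{t+N}|^2\le|u_t|^2-2a\lambda|Au_t|^2+Ba^2(1+|u_t|^2).$$
Moreover, $|Au|\ge(1-\gamma)|u|_\infty\ge(1-\gamma)|u|/\sqrt N$. For small $a$, the right side is therefore at most $(1-a/B)|u_t|^2+Ba^2$. Since $a_jM_j=j^2$, iteration yields
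$$\mathbb E|u_{M_j}|^2\le Be^{-j^2/B}+Ba_j\le Ba_j.$$

By Markov's inequality, each epoch exceeds the allowed error with conditional probability at most $Bj^{-1/2}$. The median exceeds it only if $j+1$ epochs do. This has probability at most $2^{2j+1}(Bj^{-1/2})^{j+1}$. A union bound over the readings completes the proof. ∎

We next consider one stage of the actor. Let $h_j^*$ be the largest $h\in\mathcal H_j$ with $\omega(h)\le\delta_j/(16B_0)$. For each fixed integer $i\ge0$, the radius $2^i\delta_j$ qualifies when $j$ is large. Hence $h_j^*$ exists for large $j$, and $\delta_j/h_j^*\to0$. Under smoothness $s\le p+1$, every radius in $\mathcal H_j$ below $\delta_j^{1/s}/B$ qualifies, so
$$\delta_j/h_j^*\le B\delta_j^{(s-1)/s}.\tag{6}$$

**Proposition 2:** For all large $j$, the following hold on $G_j$.

(i) Each move lowers $\rho$ by at least $3\delta_j/8$, and the stage reaches (C).

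(ii) In the last round, the anchor $x$ and the point $z_j^*=z_{h_j^*}$ satisfy
$$\rho(x)\le\rho(z_j^*)+\tfrac58\delta_j,\qquad R(z_j^*)\le\tfrac{65}{8}\,\delta_j/h_j^*.$$

(iii) The report has residual at most $10\delta_j/h_j^*$.

*Proof:* Drop the index $j$. For large $j$, all reading errors are at most $\delta/(16B_0)$. By Lemma 2, every model of radius $h\le h^*$ has value error at most $\delta/8$ and gradient error at most $\delta/(8h)$.

A difference of two readings has error at most $\delta/8$. So a move lowers $\rho$ by at least $3\delta/8$. Since $\rho$ is bounded, there are at most $B2^j<j2^j$ moves. This proves (i).

No move occurs in the last round, so $\rho(x)-\rho(z^*)\le5\delta/8$. The model of radius $h^*$ therefore decreases by at most $7\delta/8$. By Lemma 3, its residual at $z^*$ is at most $8\delta/h^*$. Adding the gradient error proves (ii).

For $h'\le h^*$, the left side of (5) at $z^*$ is at most $65\delta/(8h^*)+\delta/(8h')\le9\delta/h'$. Thus $h^*$ is admissible, and the selected radius is at least $h^*$. The report consequently passes (5) with $h'=h^*$. Adding the gradient error proves (iii). ∎

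**Theorem 1:** Let Assumptions 1–3 hold.

(a) Almost surely, $\rho(\theta_n)$ converges, $\operatorname{dist}(\theta_n,\mathcal K)\to0$, and $R(\hat\theta_n)\to0$.

(b) If the policy has smoothness $s\in(1,p+1]$, then for all $n\ge2$,
$$\mathbb P\left(R(\hat\theta_n)>B\Big(\frac{\log^6n}{n}\Big)^{\frac{s-1}{3s}}\right)\le\frac{B}{n^2}.$$
In particular, this rate holds almost surely.

(c) Suppose in addition that, for some finite set $E\subset\mathbb R$ and some $\nu,B_1>0$,
$$\operatorname{dist}(\rho(\theta),E)\le B_1R(\theta)^\nu\qquad(\theta\in C).\tag{7}$$
Put $u=\max\{0,1-\nu(s-1)/s\}$. Then, almost surely,
$$R(\hat\theta_n)=\tilde O\big(n^{-\frac{s-1}{s(2+u)}}\big).$$

*Proof:* (a) By Proposition 1 and the Borel-Cantelli lemma, almost surely $G_j$ holds for all large $j$. Proposition 2 then gives $R(\hat\theta_n)\to0$. It also shows that the costs of the anchors eventually decrease to a limit $\rho_\infty$.

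Suppose that the anchors have a limit point $x^*\notin\mathcal K$. By lower semicontinuity, there are $\sigma,\varrho>0$ such that $R\ge2\sigma$ within distance $3\varrho$ of $x^*$. By Lemma 2, every model in stage $j$ has gradient error at most
$$\eta_j=B_0\Big(j^{-1/4}+\max_{h\in\mathcal H_j}\omega(h)/h\Big),$$
and $\eta_j\to0$.

Consider a late move from $x$ to $z$ with $|x-x^*|\le2\varrho$. Along its search, $R_i\ge\sigma$. Hence (4) gives
$$\rho(x)-\rho(z)\ge(\sigma/8-\eta_j)|x-z|\ge\sigma|x-z|/16.$$
Choose a late anchor within distance $\varrho$ of $x^*$ whose cost is less than $\rho_\infty+\sigma\varrho/16$. The last inequality keeps all later anchors within distance $2\varrho$ of $x^*$. The points $z_j^*$ then eventually lie within distance $3\varrho$, contradicting $R(z_j^*)\to0$.

Thus the anchors approach $\mathcal K$. Every parameter used in stage $j$ is within $3\delta_j^{1/(p+1)}$ of an anchor of that stage, and (a) follows.

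(b) The first $j$ stages use at most $Bj^68^j$ draws. After $n$ draws, at least $j_n$ stages are therefore complete, where $j_n$ is deterministic and $8^{j_n}\ge n/(B\log^6n)$. On $\bigcap_{j\ge j_n}G_j$, the rate follows from (6) and Proposition 2(iii). By Proposition 1, the complement has probability at most $B/n^2$. Small $n$ are covered by enlarging $B$.

(c) We have $\rho(z_j^*)\to\rho_\infty$ and $R(z_j^*)\to0$. By (7), $\rho_\infty\in E$, and it is eventually the point of $E$ nearest to $\rho(z_j^*)$. By Proposition 2(ii), (6) and (7), the last anchor of stage $j$ has cost at most
$$\rho_\infty+O\big(\delta_j+\delta_j^{\nu(s-1)/s}\big).$$
Proposition 2(i) now limits stage $j+1$ to $O(2^{uj})$ rounds. So the first $j$ stages use $O(j^62^{(2+u)j})$ draws, with a constant depending on the sample path. Apply (6) and Proposition 2(iii) again. ∎

By the same counts, residual $\varepsilon$ is reached with high probability using $\tilde O(\varepsilon^{-3s/(s-1)})$ draws from $\tilde O(\varepsilon^{-s/(s-1)})$ distinct policies.

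Two cases of (c) deserve mention. If $\nu=2$ and $s\ge2$, the exponent is $(s-1)/(2s)$, as in the strongly convex theory [8].

Next, let the policy be analytic and let $C$ be defined by analytic inequalities. The Łojasiewicz inequality of [21] applies to $\rho$ plus the indicator function of $C$. It states that near each $x\in\mathcal K$, $|\rho-\rho(x)|^\vartheta$ is at most a constant times $R$, for some $\vartheta\in[0,1)$. Finitely many such neighborhoods cover $\mathcal K$, and $R$ is bounded away from zero outside them. Thus (7) holds with $\nu=1$. Taking $s=p+1$ gives
$$R(\hat\theta_n)=\tilde O\big(n^{-p/(2p+3)}\big)\quad\text{almost surely},$$
however degenerate the KKT points are.

## VII. Optimality of the Rate

Consider the MDP with one state and two actions, of costs $1-\gamma$ and $0$. Take $\beta=1$ and $C=[-1,1]^L$. Let the first action have probability $\frac12-f(\theta)$, where $f$ belongs to
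$$\mathcal F(L,s)=\{f:\mathbb R^L\to\mathbb R:\ \|f\|_s\le1/4\text{ on }\mathbb R^L\}.$$
Then $\rho=\frac12-f$, and Theorem 1(b) holds uniformly over this class.

Fix an integer $J\ge1$, put $d=6J+2$, and let $L\ge J(2d+1)=J(12J+5)$. Let $m$ be a large integer. The notation introduced below is local to this section, and $B$ now depends only on $s$, $J$ and $L$.

### A. Nested locks

Fix smooth functions $\chi,\psi,\phi:\mathbb R\to[0,1]$ as follows.

- $\chi$ is nondecreasing, zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$.
- $\psi$ has compact support in $(0,1)$ and equals one on $[1/3,2/3]$.
- $\phi$ is nondecreasing, zero on $(-\infty,2/3]$ and one on $[3/4,\infty)$.

Put $\kappa=1/(400\|\psi'\|_\infty)\le1/1200$.

A *lock of level 0* is the constant function 1. A *lock of level $i\ge1$* is a function of $(x,y^0,y^1,z)$. Its level-$i$ variables are a *clock* $x\in\mathbb R$ and two *registers* $y^0,y^1\in\mathbb R^d$. The vector $z$ holds the variables of the lower levels.

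The lock is built from *keys* $u_1,\dots,u_m\in\{3,6,\dots,3m\}^d$ and from locks $F_0(z),\dots,F_{m-1}(z)$ of level $i-1$. These inner locks have their own keys but share the variables $z$. For $1\le j\le m$, define the *bump* and the *hint* of $u_j$ by
$$b_j=\big(1-|y^{j\bmod2}-u_j|^2\big)_+^{\bar s+2},\qquad q_j=\exp\big(-|y^{j\bmod2}-u_j|^2/m^2\big).$$
Set $b_0=1$ and $q_0=0$. For $x\in[j,j+1]$ with $0\le j<m$, let
$$g=(1-\chi(x-j))\,b_j+\chi(x-j)\,b_{j+1},$$
$$H=\psi(x-j)\Big[b_j\big(1+F_j+\phi(F_j)\,q_{j+1}\big)+b_{j+1}q_j\Big].$$
Let $(g,H)=(1,0)$ for $x\le0$, and $(g,H)=(b_m,0)$ for $x\ge m$. The lock is
$$F=\frac12+\Big(g-\frac12\Big)\ell(x)+\frac{\kappa}{m}H,\qquad \ell(x)=\tanh\frac{x}{4m}.\tag{8}$$

Informally, the clock is pushed forward when the current key is in its register, and backward when it is absent. The hint to the next key appears only after an inner lock has been opened.

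The formulas agree near integer values of $x$, so $F$ is $C^{\bar s+1}$. Inductively, $0\le H\le4$, and $3/8\le F\le2/3$ for $0\le x\le m$. Inspecting $x<0$ and $x>m$ then gives
$$0\le F\le1,\qquad F>2/3\ \Longrightarrow\ b_m>0.\tag{9}$$
These statements remain true if the bumps or hints of any keys are replaced by zero.

Call a vector $v$ *inward* at $\xi$ if $v_l\xi_l\le0$ for every coordinate with $|\xi_l|\ge4m$.

**Lemma 4:** Let $F$ be a lock of level $i\le J$. Suppose that $|\xi|_\infty\le5m$ and $F(\xi)<3/4$. Then there is an inward unit vector $v$, supported on the variables of a single level $i'\le i$, such that
$$v\cdot\nabla F(\xi)\ge m^{i'-i-5}/B.$$

*Proof:* We use induction on $i$. The case $i=0$ is vacuous.

If $b_j<1$, let $v_j$ be the unit vector that moves $y^{j\bmod2}$ toward $u_j$. It is inward. With $\varrho=|y^{j\bmod2}-u_j|$, we have $1-b_j\le(\bar s+2)\varrho$ and $\varrho\le8m\sqrt d$. Differentiation gives
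$$v_j\cdot\nabla b_j\ge2b_j(1-b_j),\qquad v_j\cdot\nabla q_j\ge\frac{1-b_j}{Bm^2}.\tag{10}$$
For a fixed $x\ge0$, each register enters (8) through at most one key, and $F$ is nondecreasing in that key's bump and hint. The derivative of $F$ along the corresponding $v_j$ is therefore at least the contribution of any one term. Also, $\ell'\ge1/(15m)$ for $|x|\le5m$.

*First, suppose that $x$ lies in none of the intervals $[j+\frac13,j+\frac23]$, $0\le j<m$.* Locally $g=b_j$, where $j$ is the element of $\{0,\dots,m\}$ nearest to $x$. By the choice of $\kappa$,
$$\big|\partial_xF-(b_j-\tfrac12)\ell'\big|\le1/(100m).$$

- If $b_j\ge0.9$, increasing $x$ raises $F$ at rate at least $1/(60m)$. This direction is inward, because $x\ge4m$ would give $F\ge0.5+0.4\tanh1>3/4$.
- If $b_j\le0.1$, then $j\ge1$ and $x>0$. Decreasing $x$ is inward and gives the same rate.
- Otherwise $j\ge1$ and $x\ge2/3$. By (10), the term $g\ell$ grows along $v_j$ at rate at least $1/(Bm)$.

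*Now suppose that $x\in[j+\frac13,j+\frac23]$.* Here $\psi=1$ and
$$\partial_xF=(g-\tfrac12)\ell'+\ell\,\chi'(x-j)(b_{j+1}-b_j).$$
Put $\eta=1/(100m\|\chi'\|_\infty)<0.1$.

- If $b_j$ and $b_{j+1}$ are both at least $1-\eta$, increase $x$. If both are at most $\eta$, decrease $x$. In either case the rate is at least $1/(60m)$.
- If $b_{j+1}>\eta$ and $b_j<1-\eta$, use $v_j$. By (10), the term $(\kappa/m)b_{j+1}q_j$ gives rate at least $m^{-5}/B$.

In every remaining case, $b_j>\eta$ and $b_{j+1}<1-\eta$. There are three possibilities.

- If $b_j<1/2$, use $v_j$. The term $(\kappa/m)b_j$ gives rate at least $m^{-2}/B$.
- If $b_j\ge1/2$ and $F_j(z)\ge3/4$, then $\phi(F_j)=1$. Along $v_{j+1}$, the term containing $q_{j+1}$ gives rate at least $m^{-4}/B$.
- If $b_j\ge1/2$ and $F_j(z)<3/4$, take the vector $v$ that the induction hypothesis supplies for $F_j$. Since $\phi'\ge0$, we have $v\cdot\nabla F\ge\frac{\kappa}{2m}\,v\cdot\nabla F_j$, as required. ∎

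### B. The hard policies

Let $F$ be a lock of level $J$. Assign its variables to the first $J(2d+1)$ coordinates of $\theta$, and write $i(l)$ for the level of coordinate $l$. Put
$$w_i=\frac{m^{(i-J)/s}}{5m},\qquad \xi_l=\frac{\theta_l}{w_{i(l)}},\qquad \zeta(x)=\int_0^{|x|}\chi(t-4m)\,dt.$$
Fix a smooth, compactly supported function $\Omega$ that equals one near $C$. Define
$$f(\theta)=m^{-s-1}\,\Omega(\theta)\Big[F(\xi)-A\sum_l m^{i(l)-J}\zeta(\xi_l)\Big].\tag{11}$$
The sum does not depend on the keys. It removes stationary points outside the region covered by Lemma 4.

**Lemma 5:** For a suitable constant $A$ and all large $m$, every choice of keys gives $f\in\mathcal F(L,s)$. Moreover, if $\theta\in C$ and $F(\xi)<3/4$, then
$$R(\theta)\ge m^{-s-5-(J-1)(s-1)/s}/B.\tag{12}$$

*Proof:* By induction, every lock of level at most $J$ has $C^{\bar s+1}$ norm at most $B$. At any point only one inner lock occurs in (8), and it carries the factor $\kappa/m$. On bounded sets, the map from the inner locks to the lock is therefore $(B/m)$-Lipschitz, both in the $C^{\bar s+1}$ norm and in the supremum norm.

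Let $F^{[i]}$ be obtained from $F$ by replacing all locks of level $i$ by 1. Then
$$F=1+\sum_{i=1}^JD_i,\qquad D_i=F^{[i-1]}-F^{[i]}.$$
The function $D_i$ involves only levels $i,\dots,J$, and its $C^{\bar s+1}$ norm is at most $Bm^{i-J}$. In particular,
$$|\partial F/\partial\xi_l|\le B_2\,m^{i(l)-J}\tag{13}$$
for a constant $B_2$. Take $A=B_2+1$.

As a function of $\theta$, $D_i$ has derivatives of order $k\le\bar s+1$ bounded by $Bm^{i-J}w_i^{-k}$. Use order $\bar s+1$ for increments shorter than $w_i$, and order $\bar s$ for longer ones. This gives
$$\|D_i\|_s\le Bm^{i-J}w_i^{-s}\le Bm^s.$$
The same bound holds for the terms containing $\zeta$ on a ball containing the support of $\Omega$. Indeed, $\zeta(0)=0$, and the derivatives of $\zeta$ of positive order are bounded uniformly in $m$. Hence $\|f\|_s\le B/m\le1/4$.

Now let $F(\xi)<3/4$. If some $|\xi_l|>5m$, move that coordinate toward zero. By (13), the bracket in (11) grows at rate at least $m^{i(l)-J}$. Otherwise use the direction from Lemma 4, along which no $\zeta(\xi_l)$ increases.

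In both cases we have a direction on a single level $i$, with rate at least $m^{i-J-5}/B$ in the variables $\xi$. It is feasible for $C$, because it is inward and $|\theta_l|=1$ implies $|\xi_l|\ge5m$. The residual is at least the rate of increase of $f$ in any feasible unit direction. Thus
$$R(\theta)\ge\frac{m^{-s-1}\,m^{i-J-5}}{Bw_i},$$
and (12) follows from $i\ge1$. ∎

### C. The cost of finding the keys

Order the keys of a lock recursively: first the keys of $F_0$, then $u_1$, then the keys of $F_1$, then $u_2$, and so on, ending with $u_m$. For level $J$, call the resulting list $U_1,\dots,U_T$. We have $T\le2m^J$, and exactly $m^J$ keys belong to locks of level 1.

Say that $\theta$ *hits* a key if the corresponding register of $\xi$ is within distance 1 of it. A given $\theta$ hits at most one of the $m^d$ possible values of each key.

Let $f_a$ be obtained from $f$ by replacing the bumps of $U_{a+1},\dots,U_T$ by zero. If $\theta$ hits none of these keys, then $f=f_a$ near $\theta$.

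**Lemma 6:** The function $f_a$ depends only on the first $a+1$ keys. If $U_{a+1}$ has level 1 and $m$ is large, there is a function $f_a^0$, depending only on the first $a$ keys, such that
$$|f_a-f_a^0|\le m^{-J}.$$
For large $m$, all these functions are bounded by $1/4$ in absolute value.

*Proof:* We prove the first claim for locks, by induction on the level. There is nothing to prove if no bump is removed. Otherwise, let $u_{j+1}$ be the first outer key whose bump is removed. The locks $F_{j'}$ with $j'>j$, and the hints $q_{j'}$ with $j'>j+1$, occur only multiplied by removed bumps. If $u_{j+1}$ is key number $a+1$, the claim follows.

If not, key number $a+1$ belongs to $F_j$, and the induction hypothesis applies to $F_j$. Its last bump has been removed, so $\phi(F_j)=0$ by (9). This removes one occurrence of $q_{j+1}$. The other, if present, is multiplied by the removed bump $b_{j+2}$. This proves the first claim.

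To obtain $f_a^0$, also replace the hint of $U_{a+1}$ by zero. This changes its level-1 lock by at most $\kappa/m$. Each further level multiplies the change by at most $B/m$. So (11) changes by at most $Bm^{-J-s-1}\le m^{-J}$. Finally, (9) and (11) bound all the functions by $B/m$. ∎

**Theorem 2:** Let $s>1$, $J\ge1$ and $L\ge J(12J+5)$. The following hold for all sufficiently large $n$.

(a) For every score-free algorithm that makes $n$ draws and returns $\hat\theta\in C$, there is $f\in\mathcal F(L,s)$ such that
$$\mathbb P\Big(R(\hat\theta)\ge n^{-\frac{s-1}{3s}-\frac{s+5}{3J}}\Big)\ge\frac34.$$

(b) Suppose instead that each of $n$ queries returns the exact value of $f$, and all its existing derivatives, at the queried point. Then the same conclusion holds with threshold $n^{-\frac{s-1}{s}-\frac{s+5}{J}}$.

*Proof:* (a) Take $m=\lceil n^{1/(3J)}\rceil$ and $W=m^{2J}$. Choose the keys independently and uniformly. Let $\theta_1,\dots,\theta_n$ be the queried parameters, and put $\theta_{n+1}=\hat\theta$.

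Let $\tau_a$ be the first $t$ for which $\theta_t$ hits one of $U_a,\dots,U_T$, with $\tau_a=\infty$ if there is none. Put $\tau_0=0$. These times are nondecreasing in $a$.

Fix a key $U_a$ of level 1. Let $\tau'$ be the first time $U_{a-1}$ is hit, with $\tau'=0$ if $a=1$. Then $\tau_{a-1}\le\tau'$. Define
$$E_a=\{\tau_a\le\min(n+1,\tau'+W)\}.$$

We run the algorithm in two auxiliary experiments, with laws $\mathbb P_1$ and $\mathbb P_0$. They generate the observed actions from the following functions in place of $f$.

| Time of the draw | $\mathbb P_1$ | $\mathbb P_0$ |
|---|---|---|
| $t<\tau'$ | $f_{a-2}$ | $f_{a-2}$ |
| $\tau'\le t<\tau'+W$ | $f_{a-1}$ | $f^0_{a-1}$ |
| $t\ge\tau'+W$ | $f^0_{a-1}$ | $f^0_{a-1}$ |

The first row is empty when $a=1$.

Couple the true experiment and $\mathbb P_1$ by using the same keys and random numbers. Their observations agree at all times before $\min(\tau_a,\tau'+W)$. Their queries therefore agree up to and including that time. Hence $\mathbb P(E_a)=\mathbb P_1(E_a)$.

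Under $\mathbb P_0$, Lemma 6 shows that the queries are independent of $U_a,\dots,U_T$. Thus
$$\mathbb P_0(E_a)\le(n+1)Tm^{-d}\le4m^{4J-d}.\tag{14}$$

The two auxiliary experiments differ in at most $W$ draws. In each of these, the Bernoulli parameters lie in $[1/4,3/4]$ and differ by at most $m^{-J}$. The likelihood ratio of such a draw has conditional second moment at most $1+6m^{-2J}$ under $\mathbb P_0$. Whether a draw belongs to this group is determined before it is made. Conditioning successively gives
$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le(1+6m^{-2J})^W\le e^6.$$

By Cauchy-Schwarz and (14), $\mathbb P(E_a)\le2e^3m^{2J-d/2}$. Since $d=6J+2$, the union of the $m^J$ events $E_a$ has probability at most $2e^3/m$.

Outside this union, suppose that $\tau_T\le n+1$. Then $\tau_a\ge\tau_{a-1}+W+1$ for every key of level 1. It follows that
$$n+1\ge m^J(W+1)>m^{3J}+1\ge n+1,$$
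a contradiction. So $\hat\theta$ does not hit $U_T$. By (9), $F\le2/3$ there, and (12) applies.

Since $m\le2n^{1/(3J)}$, the bound (12) exceeds the stated threshold for large $n$; the spare factor $m^{(s-1)/s}$ absorbs the constants. Averaging over the keys yields a fixed $f$ with the required property.

(b) Take $m=\lceil(n+2)^{1/J}\rceil$ and $W=0$. The coupling remains valid, because $f$ agrees with the relevant truncation on a neighborhood of each query. Now $\mathbb P_1=\mathbb P_0$, so (14) bounds $\mathbb P(E_a)$ directly. Outside the union of these events, $\tau_T\le n+1$ would imply $n+1\ge m^J\ge n+2$. Conclude from (12) as before. ∎

Let $n^*(\varepsilon)$ be the least number of draws with which some score-free algorithm achieves $R(\hat\theta)\le\varepsilon$, with probability at least $1/2$, for every $f\in\mathcal F(L,s)$. Combining Theorem 1(b) with Theorem 2(a), for $J=\lfloor\sqrt{L/17}\rfloor$, gives the following.

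**Corollary 1:** For every $s>1$ there is $B_s$ such that, for all $L\ge17$,
$$\frac{3s}{s-1}-\frac{B_s}{\sqrt L}\ \le\ \liminf_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \frac{3s}{s-1}.$$

By Theorem 2(b), the number of distinct policies that our algorithm tries also has the optimal exponent in this sense.

## VIII. Concluding Remarks

A Grassmannian actor-critic can retain almost sure convergence to the KKT set while attaining the sample exponent $3s/(s-1)$, simultaneously for all $s\in(1,p+1]$. No score-free method has a smaller exponent in all dimensions, even if its constants may depend arbitrarily on the dimension.

We have not determined the exact exponent for each individual $L$, and exhaustive search does better when $L$ is small. Nor have we optimized the logarithms or the constants, whose dependence on $L$ is much worse than in [9]. The lower bound is a worst-case statement over Hölder policies, and Theorem 1(c) shows that particular families admit faster rates. It remains open whether a two-measurement recursion like that of [1] can attain the optimal exponent for $s>2$.
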